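\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\maV{{\mathcal V}}
\def\maE{{\mathcal E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\opt{{\mathsf Q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Optimal queue lengths of matching systems]{Optimal queue lengths of matching systems, and the isoperimetry of weighted measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Begeot, Marcovici and Moyal showed that the arrival rates stabilizing a stochastic matching model on a finite connected non-bipartite graph are the invariant measures of weighted random walks on that graph. We show that the isoperimetric profile of such a walk bounds the achievable queue lengths, on any locally finite graph. Arrivals are Poisson, and policies may postpone matches and use the whole past.

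In the finite non-bipartite case with $n$ classes, the mean number of waiting items can be kept below $C\delta^{-1}\log n$, where $\delta$ is at least the smallest normalized weight. The logarithm is necessary. Our general bound is sharp, up to constants depending on the degree, on all finite connected non-bipartite vertex-transitive graphs with unit rates. On infinite connected graphs of bounded degree, with weights bounded above and below, an isoperimetric inequality of order $(\log|S|)^a$ guarantees that bounded mean queues are achievable if $a>1$, and does not if $a<1$. We also determine which periodic arrival rates can be stabilized on a periodic graph.
\end{abstract}

\maketitle

\section{Introduction}

In the general stochastic matching model of Mairesse and Moyal \cite{MM}, items of various classes arrive at random, wait, and leave in pairs. A graph on the classes specifies which pairs are allowed. For finite graphs, stability is well understood: it is governed by a strict Hall condition, and it is achieved whenever possible by Match the Longest \cite{MM} and by First Come, First Matched (\textsc{fcfm}) \cite{MBM}. Begeot, Marcovici and Moyal \cite{BMM} proved that, on a connected non-bipartite graph, the stabilizing arrival rates are exactly the sums of positive edge weights, and hence the invariant measures of weighted random walks; see also \cite{CMVB}. They proposed to use this for admission control, and to explore further the link with random walks.

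Stability says little about a large network unless we know how the queues grow with its size. The general estimates known to us are of order $n/\varepsilon$ for the total queue, where $n$ is the number of classes and $\varepsilon$ is the smallest normalized weight; see Kerimov, Ashlagi and Gurvich \cite{KAG}. Much finer results exist for related Euclidean problems, in the work of Shor \cite{Sho} and Kanoria \cite{Kan1,Kan2}. For the two-choice allocation problem on regular graphs, Bansal and Feldheim \cite{BF} obtained polylogarithmic bounds in terms of the edge-connectivity. In infinite volume, Manjrekar \cite{Man} constructed a stationary matching process with impatient items.

In this paper we show that the random walk of \cite{BMM} controls the \emph{performance} of the matching system. From its isoperimetric profile we compute a number $\Psi$, and we construct a policy whose mean queues are of order at most $1+\Psi$. No geometry or symmetry is assumed, and the graph may be infinite. The estimate $n/\varepsilon$ becomes $(\log n)/\varepsilon$, and the logarithm cannot be removed. On finite non-bipartite vertex-transitive graphs of bounded degree with unit rates, $\Psi$ is the exact order of the optimal queue length. On infinite graphs, bipartiteness ceases to be an obstruction to stability: for instance, $\Z^d$ with equal rates can be stabilized if and only if $d\ge2$.

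Our policies form a wider class than the admissible policies of \cite{BMM}. They may let compatible items wait and they use global information; we make no claim on their computational cost. The gain can be large. On the odd cycle of length $n$, the optimal mean queue per class is of order $\log n$, whereas \textsc{fcfm} gives order $\sqrt n$.

Several ingredients are borrowed. Small restoring biases on a binary tree, driven by the sign of a local imbalance, are due to Shor \cite{Sho}, and were adapted to two-sided matching on the line in \cite{Kan2}. We use a version of this mechanism that obeys hard capacity constraints. Our main step is to make it run on an arbitrary graph, from isoperimetric information alone. This step uses the duality between lengths and congestion as in \cite{Rac}, together with moat and aggregation arguments from network design \cite{GW,GMM}. Ordering matches before the items are present is the virtual system of \cite{NS}. The lower bounds rest on the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.

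Section \ref{sec:prelim} contains the definitions and Section \ref{sec:results} the results. The upper and lower bounds are proven in Sections \ref{sec:upper} and \ref{sec:lower}. They are applied to finite graphs in Section \ref{sec:finite} and to infinite graphs in Section \ref{sec:infinite}. Section \ref{sec:fcfm} gives the comparison with \textsc{fcfm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
Throughout, $G=(\maV,\maE)$ is a finite or countable, locally finite, undirected graph without self-loops. We write $\maE(S)$ for the set of neighbors of $S\subset\maV$, and $\deg i=|\maE(i)|$. For $x\in\R^{\maE}$, we set $(Ax)_i=\sum_{j\in\maE(i)}x_{i,j}$. The $L^p$ norm of a random variable is denoted by $\|\cdot\|_p$. The letters $c,C$ denote positive constants which may change from line to line. They are universal unless stated otherwise.

\subsection{Weighted measures and their profile}
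A \emph{family of weights} is a vector $\alpha\in\R_+^{\maE}$ such that the \emph{weighted measure} $\mu^\alpha=A\alpha$ has full support. Unlike in \cite{BMM}, some weights may vanish. The measure $\mu^\alpha$ is reversible for the random walk $P^\alpha(i,j)=\alpha_{i,j}/\mu^\alpha(i)$. For a finitely supported $f:\maV\to\R$, let
\[
\partial f=\sum_{\{i,j\}\in\maE}\alpha_{i,j}\,|f_i+f_j|
=\frac12\sum_{i,j}\mu^\alpha(i)P^\alpha(i,j)\,|f_i+f_j| .
\]
This measures how far a step of the walk is from changing $f$ into $-f$. It is the numerator of Trevisan's bipartiteness ratio \cite{Tre}. If $I$ is a finite independent set and $f=\mathbf 1_{\maE(I)}-\mathbf 1_I$, then $\partial f=\mu^\alpha(\maE(I))-\mu^\alpha(I)$ is the slack in Hall's condition.

\begin{definition}
Let $\nu(i)=\lceil\mu^\alpha(i)\rceil$. The \emph{profile} of $\alpha$ is
\[
\Lambda(s)=\sup\bigl\{\nu(\supp f)\,:\,f\in\{-1,0,1\}^{\maV}\text{ finitely supported},\ \partial f\le s\bigr\},\quad s>0,
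\]
and we set
\[
\Psi(\alpha)=\Biggl(\sum_{m\in\Z}\biggl(\frac{\log_2(1+\Lambda(2^m))}{2^m}\biggr)^{2/3}\Biggr)^{3/2}.
\]
\end{definition}

If $G$ is finite and connected and the weights are positive, then $\Psi(\alpha)<\infty$ if and only if $G$ is not bipartite.

\subsection{The matching model}
Items of class $i$ arrive according to a Poisson process $N_i$ of intensity $\mu(i)>0$, independently over $i$. A \emph{policy} is a family $(M_e)_{e\in\maE}$ of non-decreasing, right-continuous, integer-valued processes started from $0$, such that
\[
Q(t)=N(t)-AM(t)\ge0\quad\text{for all }t\ge0 .
\]
Here $M_e$ counts the matches along $e$, and $Q_i$ is the queue length of class $i$. We require $M(t)$ to depend only on the arrivals up to time $t$, and possibly on independent randomness. The \emph{optimal queue length} is
\[
\opt(G,\mu)=\inf_{\text{policies}}\ \limsup_{t\to\infty}\ \sup_{i\in\maV}\E Q_i(t).
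\]
We call $(G,\mu)$ \emph{stabilizable} if $\opt(G,\mu)<\infty$.

\section{Results}\label{sec:results}

\subsection{General case}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha$ be a family of weights on $G$ with $\Psi(\alpha)<\infty$, and let $\mu=\mu^\alpha$.
\begin{enumerate}
\item[(i)] There is a policy such that, for all $i\in\maV$ and $t\ge0$,
\[
\E Q_i(t)\le C\,(1+\Psi(\alpha))\sum_{j\in\{i\}\cup\maE(i)}\bigl(\nu(j)+\deg j\bigr).
\]
\item[(ii)] If $G$ is finite, there is a policy such that, for all $t\ge0$,
\[
\sum_{i\in\maV}\E Q_i(t)\le C\,(1+\Psi(\alpha))\,\nu(\maV).
\]
\end{enumerate}
\end{theorem}

Lower bounds come from long and narrow bipartite parts of the graph.

\begin{definition}
A finite set $S\subset\maV$ is a \emph{strip of width $w$} if it induces a bipartite graph and is a disjoint union of (possibly empty) layers $L_1,\dots,L_p$, such that $\mu(L_k)\le w$ for all $k$ and $\maE(L_k)\subset L_{k-1}\cup L_k\cup L_{k+1}$ for $1<k<p$.
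\end{definition}

\begin{theorem}\label{thm:lower}
Let $\mu$ be a weighted measure, and let $S$ be a strip of width $w$ with $\mu(S)\ge Cw$. There is $T<\infty$, depending only on $\mu(S)$ and $w$, such that for every policy and every $t_0\ge0$,
\[
\sup_{t_0\le t\le t_0+T}\ \sum_{i\in S}\E Q_i(t)\ \ge\ c\,\frac{\mu(S)}{w}\,\log\frac{\mu(S)}{w}.
\]
This holds even if the policy knows all future arrivals.
\end{theorem}

\subsection{Finite case}
By Theorem 1 of \cite{BMM}, the next statement applies to every measure in the stability region.

\begin{corollary}\label{cor:finite}
Let $G$ be a connected non-bipartite graph with $n$ nodes. Let $\mu=\mu^\alpha$ with positive weights, and set
\[
\delta=\min_{f\in\{-1,0,1\}^{\maV}\setminus\{0\}}\frac{\partial f}{\mu(\maV)}\ \ge\ \frac{\min_e\alpha_e}{\mu(\maV)} .
\]
Some policy satisfies $\sum_i\E Q_i(t)\le C\delta^{-1}\log n$ for all $t$. On long odd cycles with equal rates, every policy satisfies $\limsup_t\sum_i\E Q_i(t)\ge c\,\delta^{-1}\log n$.
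\end{corollary}

For homogeneous systems, Theorem \ref{thm:main} gives the correct order on each individual graph.

\begin{theorem}\label{thm:transitive}
Let $G$ be a finite, connected, non-bipartite, vertex-transitive graph of degree $\Delta$. Let $\alpha\equiv1/\Delta$, so that $\mu=\mu^\alpha\equiv1$. Then
\[
c_\Delta\,\Psi(\alpha)\le\opt(G,\mu)\le C_\Delta\,\Psi(\alpha),
\]
where the constants depend only on $\Delta$.
\end{theorem}

For example, on the $n\times w$ torus with $n\ge3$ odd and $w\ge4$ even, the optimal queue length is of order $1+(\log n)/w$. We do not claim that $\Psi$ gives the correct order on all graphs.

\subsection{Infinite case}

\begin{theorem}\label{thm:iso}
Let $G$ be infinite and connected, with bounded degrees, and let $0<\inf\alpha\le\sup\alpha<\infty$. Suppose that for some $a,b>0$, at least $b(\log|S|)^a$ edges leave each finite non-empty set $S$. If $a>1$, then $(G,\mu^\alpha)$ is stabilizable. For each $a\in(0,1)$, there is such a pair $(G,\alpha)$ for which it is not.
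\end{theorem}

We leave the case $a=1$ open. Call $G$ \emph{periodic} if some group $\Z^d$ acts freely on $\maV$ by automorphisms, with finitely many orbits. Invariant measures and weights are also called periodic. The \emph{rank} of a connected component of a periodic subgraph is the rank of its stabilizer in $\Z^d$. The following result is an infinite counterpart of Theorem 1 of \cite{BMM}.

\begin{theorem}\label{thm:periodic}
Let $G$ and $\mu$ be periodic. The following properties are equivalent.
\begin{enumerate}
\item[(i)] The pair $(G,\mu)$ is stabilizable.
\item[(ii)] We have $\mu=\mu^\alpha$ for some periodic weights with $\Psi(\alpha)<\infty$.
\item[(iii)] We have $\mu=\mu^\alpha$ for some periodic weights such that every bipartite component of the graph $G_\alpha=(\maV,\{e:\alpha_e>0\})$ has rank at least two.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}

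Write $\Psi=\Psi(\alpha)$. We plan matches along each edge $e$ at rate $\alpha_e+u_e(t)$, where the correction $u$ absorbs the fluctuations of the arrivals. Matches cannot be undone, so this rate must stay non-negative. The core of the proof is the following statement.

\begin{proposition}\label{prop:fluid}
There are processes $(u_e)_{e\in\maE}$, progressively measurable for the filtration of the arrivals, such that $|u_e|\le\alpha_e$ and such that
\[
q(t)=N(t)-t\mu-\int_0^tAu(r)\,dr
\]
satisfies $\|q_i(t)\|_2\le C(1+\Psi)\,\nu(i)$ for all $i$ and $t$.
\end{proposition}

We first solve a balancing problem on a line, and then embed a mixture of lines in the graph.

\subsection{Balancing a line}

\begin{lemma}\label{lem:line}
Let $1=v_0<v_1<\dots<v_p=K$ be powers of two, let $J_m=\log_2(v_{m+1}/v_m)$, and let $\beta_0,\dots,\beta_{p-1}>0$. Let $P_1,\dots,P_K$ be independent Poisson processes of intensity one. There are non-anticipating random functions $F_m(y,t)$, $y\in[0,K]$, $0\le m<p$, with the following properties.
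\begin{enumerate}
\item[(a)] The function $F_m(\cdot,t)$ is continuous, is affine between consecutive multiples of $v_m$, vanishes at multiples of $v_{m+1}$, and satisfies $|F_m|\le\beta_m$.
\item[(b)] If $z_k(t)=\sum_m\bigl(F_m(k,t)-F_m(k-1,t)\bigr)$ and $X_k(t)=P_k(t)-t-\int_0^tz_k$, then
\[
\E X_k(t)^2\le \frac tK+C+C\sum_m\frac{J_m^2}{\beta_m^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the index $k$ with the cell $[k-1,k]$. Let $I\subset[0,K]$ be a dyadic interval of length $|I|\ge2$, with halves $I'$ and $I''$. Write $P(I)$ and $X(I)$ for the sums over its cells, and set
\[
W_I=P(I')-P(I''),\qquad x_I=X(I')-X(I'').
\]
Let $h_I$ be the tent function of height one supported on $I$. We say that $I$ has \emph{level} $m$ if $v_m<|I|\le v_{m+1}$, and we take $F_m=\sum_I\theta_I(t)h_I$, the sum being over the intervals of level $m$. The derivatives of the tents are the Haar functions. Their orthogonality gives
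\begin{equation}\label{eq:haar}
x_I(t)=W_I(t)-2\int_0^t\theta_I,\qquad
X_k(t)=\frac{P([0,K])(t)-Kt}{K}+\sum_{I\supset[k-1,k]}\pm\frac{x_I(t)}{|I|}.
\end{equation}

\emph{The control.} We define the $\theta_I$ from the largest intervals to the smallest. For $I$ of level $m$, let $F_I=\sum\theta_Hh_H$, summed over the intervals $H\supsetneq I$ of level $m$. With $y_I$ the midpoint of $I$, set
\[
s_I(t)=\beta_m-|F_I(y_I,t)|,\qquad
\theta_I(t)=\varepsilon_m\,s_I(t)\,\sgn x_I(t),\qquad
\varepsilon_m=\frac1{2\sqrt{J_m}},
\]
where $\sgn0=0$. Between jumps of $W_I$, the process $x_I$ thus moves towards $0$ at speed $2\varepsilon_ms_I$, and stops there.

Suppose inductively that $|F_I|<\beta_m$ on $I$. Since $F_I$ is affine on $I$, the function $\beta_m-|F_I|$ is concave and positive there, so it dominates $s_Ih_I$. Hence
\begin{equation}\label{eq:step}
|\theta_Ih_I(y)|\le\varepsilon_m\bigl(\beta_m-|F_I(y)|\bigr),\quad y\in I.
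\end{equation}
This continues the induction and proves (a).

\emph{The slack $s_I$ is rarely small.} Let $\mathcal F_\lambda$ be generated by the whole paths of the processes $P(H)$, for dyadic $H$ of length $\lambda$. The process $s_I$ is $\mathcal F_{|I|}$-measurable, while $x_I$ and $\theta_I$ are $\mathcal F_{|I|/2}$-measurable. Given $\mathcal F_{|I|}$, the jumps of $W_I$ are independent fair signs. Reversing all these signs reverses $x_I$ and $\theta_I$. Therefore
\begin{equation}\label{eq:sym}
\E[x_I(t)\mid\mathcal F_{|I|}]=\E[\theta_I(t)\mid\mathcal F_{|I|}]=0 .
\end{equation}
Fix $y$ and $t$, and let $I$ decrease through the intervals of level $m$ containing $y$. By \eqref{eq:step} and \eqref{eq:sym}, each of the two sequences $\beta_m\pm F_I(y,t)$ starts from $\beta_m$ and is multiplied at each step by some $1+\xi$, where $\xi$ is conditionally centered and $|\xi|\le\varepsilon_m\le1/2$. The conditional mean of $(1+\xi)^{-8}$ is at most $1+C\varepsilon_m^2$, and there are at most $J_m$ steps. Taking $y=y_I$, we obtain
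\begin{equation}\label{eq:slack}
\|\beta_m/s_I(t)\|_8\le C\quad\text{for all }t\text{ and all }I\text{ of level }m.
\end{equation}

\emph{The size of $x_I$.} Fix $t$ and $I$ of level $m$. Put $\lambda=|I|$, $b=\varepsilon_m\beta_m$, and $\tau_k=2^k\max(\lambda/b^2,1/\lambda)$ for $k\ge0$. Let $W^*_k$ be the supremum of $|W_I(t)-W_I(r-)|$ over $r\in[(t-\tau_k)^+,t]$. The process $W_I$ is a simple random walk with jump rate $\lambda$, and $\lambda\tau_k\ge1$. So Doob's inequality gives $\|W_k^*\|_{12}\le C\sqrt{\lambda\tau_k}$. For $\tau_k<t$, let
\[
Y_k=\beta_m\tau_k\Big/\int_{t-\tau_k}^ts_I .
\]
By Jensen's inequality and \eqref{eq:slack}, $\|Y_k\|_8\le C$.

If $x_I(t)\ne0$, let $r$ be the start of the current period during which $x_I$ has kept its sign. Then $|x_I(t)|\le|W_I(t)-W_I(r-)|-2\varepsilon_m\int_r^ts_I$. Distinguishing the dyadic ranges of $t-r$, we get
\[
|x_I(t)|\le W_0^*+\sum_{k:\,\tau_k<t}\bigl(W^*_{k+1}-b\tau_k/Y_k\bigr)^+ .
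\]
We use $(x-y)^+\le x^3/y^2$ for $x\ge0$ and $y>0$, and then H\"older's inequality. The term of index $k$ has $L^2$ norm at most
\[
\frac{\|W^*_{k+1}\|_{12}^3\,\|Y_k\|_8^2}{(b\tau_k)^2}
\le C\sqrt{\lambda\tau_k}\;\frac{\lambda}{b^2\tau_k}\le C\,2^{-k/2}\sqrt{\lambda\tau_0}.
\]
It follows that
\[
\frac{\|x_I(t)\|_2}{|I|}\le C\Bigl(\frac{\sqrt{J_m}}{\beta_m}+\frac1{|I|}\Bigr).
\]
By \eqref{eq:sym}, the terms of the expansion of $X_k(t)$ in \eqref{eq:haar} are orthogonal. There are $J_m$ terms of level $m$, and (b) follows.
\end{proof}

\subsection{Removing the signs}
Fix a finite set $U\subset\maV$. Choose $\sigma\in\{-1,1\}^U$ maximizing the total weight of the edges $\{i,j\}\subset U$ with $\sigma_i\ne\sigma_j$. We call these edges \emph{cut}, and the other edges inside $U$ \emph{uncut}.

We define a network on $U\cup\{*\}$, where $*$ is a new node, with capacities $\kappa$. Each cut edge $e$ is kept, with capacity $\alpha_e$. Each other edge $e$ meeting $U$ is replaced by an edge of capacity $\alpha_e$ from each of its endpoints in $U$ to $*$. Edges of capacity zero are deleted. For $g\in\R^U$, extended by $g_*=0$, let $|\nabla_eg|$ be the absolute difference of $g$ along $e$, and let $|\nabla g|_\kappa=\sum_e\kappa_e|\nabla_eg|$.

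\begin{lemma}\label{lem:signs}
\begin{enumerate}
\item[(a)] If $S\subset U$ and $\nu(S)>\Lambda(s)$, the edges of the network leaving $S$ have total capacity greater than $s$.
\item[(b)] If $z\in\R^U$ satisfies $\langle z,g\rangle\le\frac12|\nabla g|_\kappa$ for all $g$, there is a vector $u$, supported on the edges meeting $U$, such that $|u_e|\le\alpha_e$ and $(Au)_i=\sigma_iz_i$ for $i\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=\sigma g$ on $U$ and $f=0$ elsewhere. We claim that
\begin{equation}\label{eq:compare}
\partial f\le|\nabla g|_\kappa\le2\,\partial f .
\end{equation}
The sums $\partial f$ and $|\nabla g|_\kappa$ differ only on uncut edges. These contribute $\alpha_{i,j}|g_i+g_j|$ to the first and $\alpha_{i,j}(|g_i|+|g_j|)$ to the second, which gives the left inequality. Flipping $\sigma$ on a subset of $U$ cannot increase the weight of the cut edges. Applying this to the level sets of $g$ and integrating, we get
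\[
\sum_{\text{uncut}}\alpha_{i,j}|g_i-g_j|\le\sum_{\text{cut}}\alpha_{i,j}|g_i-g_j|\le\partial f .
\]
As $|g_i|+|g_j|\le|g_i+g_j|+|g_i-g_j|$, the right inequality follows.

Taking $g=\mathbf 1_S$ proves (a). The set $\{(Au)|_U:|u|\le\alpha\}$ is compact and convex, with support function $f\mapsto\partial f$. In (b), \eqref{eq:compare} gives $\langle\sigma z,f\rangle\le\partial f$ for all $f$ supported in $U$, so $\sigma z$ belongs to this set.
\end{proof}

\subsection{Ordering the classes}
Since $\Psi<\infty$, the profile is finite, and there is a largest $s_0\in2^{\Z}$ with $\Lambda(s_0)=0$. By Lemma \ref{lem:signs}(a), the network is connected. For $m\ge0$, set
\[
s_m=2^ms_0,\qquad v_m=64^m\,2^{\lceil\log_2(1+\Lambda(s_m))\rceil}.
\]
Then $v_0=1$, $v_{m+1}\ge64v_m$ and $v_m>\Lambda(s_m)$. As $\Lambda(s_{m+1})\ge1$, we also have $J_m=\log_2(v_{m+1}/v_m)\le8\log_2(1+\Lambda(s_{m+1}))$. Thus
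\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{m\ge0}(J_m/s_m)^{2/3}\le(16\Psi)^{2/3}.
\end{equation}

Fix $p\ge1$ with $K=v_p\ge\nu(U)$. Place $\nu(i)$ \emph{tokens} at each $i\in U$, and $K-\nu(U)$ tokens at $*$. An ordering of the tokens divides them into consecutive \emph{$m$-blocks} of size $v_m$. Two $m$-blocks are \emph{adjacent} if they are consecutive and lie in the same $(m+1)$-block. Given a pseudometric $d$ on $U\cup\{*\}$, we write $\bar d(B,B')$ for the average of $d(x,x')$ over the tokens $x\in B$ and $x'\in B'$.

\begin{lemma}\label{lem:order}
Give the edges of the network lengths $\ell_e\ge0$ with $\sum_e\kappa_e\ell_e=1$, and let $d$ be the shortest-path distance. There is an ordering of the tokens such that
\[
\sum_{\text{adjacent $m$-blocks }B,B'}\bar d(B,B')\le\frac{C_1}{s_m}\quad\text{for all }m<p,
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
\emph{Step 1: centers.} Let $r_m(x)$ be the least $r\ge0$ such that the closed ball of radius $r$ around $x$ contains $*$ or at least $v_m$ tokens. Scan the nodes by non-decreasing $r_m$, starting with $*$. Select $x$ if its distance to each node already selected exceeds $4r_m(x)$. The resulting set $Z_m$ of \emph{centers} contains $*$. For every node $x$ and all distinct centers $z,z'$,
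\begin{equation}\label{eq:centers}
d(x,Z_m)\le4r_m(x),\qquad d(z,z')>4\max(r_m(z),r_m(z')).
\end{equation}

\emph{Step 2: there is a tour of $Z_m$ of length at most $16/s_m$.} For $t>0$, link two centers when their distance is at most $t$. Let $k(t)$ be the number of resulting components that do not contain $*$. By Kruskal's algorithm, a minimum spanning tree of $Z_m$ has length $\int_0^\infty k(t)\,dt$.

Call such a component \emph{large} if it contains a center $z$ with $2r_m(z)\le t$, and let $k_1(t)$ be the number of large components. By \eqref{eq:centers}, any other component is a singleton $\{z\}$ with $t<2r_m(z)$. The same singleton is a large component for $t\in[2r_m(z),4r_m(z)]$. Hence $\int k\le2\int k_1$.

For a large component $H$, let $S_H=\{x:d(x,H)\le t/2\}$. These sets are disjoint, avoid $*$, and contain at least $v_m$ tokens each. By Lemma \ref{lem:signs}(a), the capacity leaving each of them exceeds $s_m$. If an edge $e$ goes from $x\in S_H$ to a node outside $S_H$, then $d(x,H)=d(x,Z_m)$, and so
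\[
d(x,Z_m)\le t/2<d(x,Z_m)+\ell_e .
\]
For each of the two orientations of $e$, this confines $t$ to an interval of length $2\ell_e$. Therefore $s_m\int k_1\le4\sum_e\kappa_e\ell_e=4$. The spanning tree has length at most $8/s_m$, and going around it gives the tour.

\emph{Step 3: the radii are small on average.} Let $R_m$ be the sum of $r_m(x)$ over all tokens. We claim that
\begin{equation}\label{eq:radii}
R_m\le128\,v_m/s_m\quad\text{for }m<p.
\end{equation}
Clearly $R_0=0$. Let $m+1<p$. Assign each token to a nearest center in $Z_m$, list the tokens in the order of the tour, and cut the list into groups of $2v_{m+1}$ tokens. The centers used by a group $\Gamma$ span an arc of the tour, of length $\lambda_\Gamma$, and $\sum_\Gamma\lambda_\Gamma\le16/s_m$. Let $a_\Gamma$ be the average of $d(\cdot,Z_m)$ over $\Gamma$. At least $v_{m+1}$ tokens of $\Gamma$ are within $2a_\Gamma$ of their center. Thus
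\[
r_{m+1}(x)\le d(x,Z_m)+\lambda_\Gamma+2a_\Gamma,\quad x\in\Gamma.
\]
Summing and using \eqref{eq:centers}, we get $R_{m+1}\le12R_m+32v_{m+1}/s_m$. Since $v_{m+1}\ge64v_m$ and $s_{m+1}=2s_m$, the claim follows by induction.

\emph{Step 4: the ordering.} We build the blocks from the bottom up, starting from single tokens. Suppose that the $m$-blocks have been formed and internally ordered, and let $\rho_m=\sum_B\bar d(B,B)$. Assign to each $m$-block $B$ a center $z_B\in Z_m$ minimizing the average distance $\bar d(B,z_B)$. Comparison with the center nearest to a uniformly chosen token of $B$ gives, by \eqref{eq:centers} and \eqref{eq:radii},
\[
\sum_B\bar d(B,z_B)\le\rho_m+\frac{4R_m}{v_m}\le\rho_m+\frac{512}{s_m}.
\]
List the $m$-blocks in the order of their centers along the tour, and cut this list into $(m+1)$-blocks. The triangle inequality yields
\begin{align*}
\sum_{\text{adjacent }B,B'}\bar d(B,B')&\le\frac{16}{s_m}+2\Bigl(\rho_m+\frac{512}{s_m}\Bigr),\\
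\rho_{m+1}&\le\frac{16}{s_m}+\frac{2v_m}{v_{m+1}}\Bigl(\rho_m+\frac{512}{s_m}\Bigr).
\end{align*}
The second line gives $s_{m+1}\rho_{m+1}\le64+s_m\rho_m/16$. As $\rho_0=0$, we have $s_m\rho_m\le69$ for all $m$, and the first line concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fluid}}
Set $\beta_m=s_m(J_m/s_m)^{2/3}/(4C_1\Sigma)$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:beta}
\sum_m\frac{C_1\beta_m}{s_m}\le\frac14,\qquad
\sum_m\frac{J_m^2}{\beta_m^2}\le16C_1^2\Sigma^3\le C\Psi^2 .
\end{equation}
A \emph{scheme} consists of an ordering of the tokens and of a simple path of the network between each pair of tokens. There are finitely many schemes. The \emph{load} of a scheme on an edge $e$ is
\[
\omega_e=\sum_{m<p}\frac{\beta_m}{v_m^2}\sum_{\text{adjacent $m$-blocks }B,B'}
\#\{(x,x')\in B\times B':\text{their path uses }e\}.
\]
For any lengths $\ell\ge0$ with $\sum_e\kappa_e\ell_e=1$, Lemma \ref{lem:order} and \eqref{eq:beta} provide a scheme with $\sum_e\omega_e\ell_e\le1/4$. By the minimax theorem, there is a random scheme such that $\E\,\omega_e\le\kappa_e/4$ for every $e$. We draw it independently of the arrivals.

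Fix a sign $\epsilon\in\{+,-\}$. Give each arrival of a class $i\in U$ with $\sigma_i=\epsilon$ to a uniformly chosen token at $i$. Add independent fictitious Poisson arrivals so that each of the $K$ tokens has total intensity one. Apply Lemma \ref{lem:line} to the tokens, in the order of the scheme. For $i\in U$, let $\zeta_i(t)$ be the sum of $z_k(t)$ over the tokens at $i$.

Let $g\in\R^U$, with $g_*=0$, and let $\bar g(B)$ be its average over the tokens of $B$. Summation by parts and Lemma \ref{lem:line}(a) give
\[
|\langle\zeta(t),g\rangle|\le\sum_{m<p}\beta_m\sum_{\text{adjacent $m$-blocks }B,B'}|\bar g(B)-\bar g(B')|\le\sum_e\omega_e|\nabla_eg| .
\]
Let $z^\epsilon(t)$ be obtained from $\zeta(t)$ by integrating out the scheme, the choices of tokens and the fictitious arrivals. This process is progressively measurable for the true arrivals, and $|\langle z^\epsilon(t),g\rangle|\le\frac14|\nabla g|_\kappa$. The same integration turns the sum of $X_k(t)$ over the tokens at $i$ into
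\[
X_i^\epsilon(t)=\mathbf 1_{\{\sigma_i=\epsilon\}}\bigl(N_i(t)-t\mu(i)\bigr)-\int_0^tz^\epsilon_i .
\]

Apply Lemma \ref{lem:signs}(b) to $z^+(t)-z^-(t)$. Let $u(t)$ be the solution of least Euclidean norm, which is a measurable choice. For $i\in U$, we then have $q_i=\sigma_i(X_i^+-X_i^-)$. By Jensen's inequality, Lemma \ref{lem:line}(b) and \eqref{eq:beta},
\[
\|q_i(t)\|_2\le C\,\nu(i)\bigl(1+\Psi+\sqrt{t/K}\bigr),\quad i\in U .
\]

Finally, let $U$ increase to $\maV$ and let $K\to\infty$. For each $e$, the processes $u_e$ are bounded by $\alpha_e$. They are therefore weakly relatively compact in the space of progressively measurable processes that are square integrable for $d\mathbb P\otimes e^{-t}dt$. Take a diagonal subsequence converging weakly for all $e$. The constraints $|u_e|\le\alpha_e$ pass to the limit. For fixed $i$ and $t$, the variables $q_i(t)$ converge weakly in $L^2$, and lower semicontinuity of the norm gives the result. \qed

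\subsection{From planned rates to matches}
We place \emph{orders} on the edges. An order on $\{i,j\}$ reserves the first unreserved item of class $i$ and the first unreserved item of class $j$, whether or not they have arrived. The match is performed as soon as both are present. Simultaneous orders are treated according to a fixed enumeration of $\maE$.

Let $O_e(t)$ be the number of orders on $e$ up to time $t$, and let $D=N-AO$. A waiting item is either unreserved, or reserved together with an item that has not yet arrived. Consequently,
\begin{equation}\label{eq:virtual}
Q_i\le D_i^++\sum_{j\in\maE(i)}D_j^-,\qquad\sum_iQ_i\le\sum_i|D_i| .
\end{equation}
Let $Y_e(t)=\int_0^t(\alpha_e+u_e)$, with $u$ given by Proposition \ref{prop:fluid}. These processes are non-decreasing, and $N-AY=q$.

For (i), take $O_e=\lfloor Y_e\rfloor$. Then $|D_i|\le|q_i|+\deg i$, and \eqref{eq:virtual} gives the bound.

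For (ii), we keep a vector $\pi\in\R_+^{\maE}$ of pending amounts, initially zero. At each integer time $k$, we add $Y(k)-Y(k-1)$ to $\pi$. By Carath\'eodory's theorem, we can replace the result by a non-negative vector with the same image under $A$ and at most $|\maV|$ non-zero entries. We order the integer parts of these entries, and keep their fractional parts as the new $\pi$. Then $AY(k)-AO(k)=A\pi$ has total mass at most $2|\maV|$. Between two integer times, the total mass of $AY$ grows by at most $2\mu(\maV)$. Hence $\sum_i|D_i|\le\sum_i|q_i|+4\nu(\maV)$ at all times, and we conclude again by \eqref{eq:virtual}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the following result of \cite{AKT}: for two independent samples of $k$ independent uniform points in the unit square, the least total length of a perfect matching between them has mean at least $c\sqrt{k\log k}$.

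Let $S_1,S_2$ be the two sides of $S$, and let $H_k=L_1\cup\dots\cup L_k$. Every edge leaving $H_k$ starts from $L_1\cup L_k$. Since $\mu$ is weighted, this implies
\[
|\mu(H_k\cap S_1)-\mu(H_k\cap S_2)|\le2w .
\]
For each side, lay out its classes from $0$ as consecutive intervals of lengths $\mu(i)$, in the order of the layers. By the last inequality, points belonging to equal or consecutive layers are within distance $4w$. Complete each of the two layouts to $[0,n]$, where $n=\mu(S)/2+w$, by a fictitious class of rate at most $2w$.

Give each item an independent uniform position in the interval of its class. Positions and arrival times form two independent Poisson processes of intensity one in $[0,n]\times[t_0,t_0+T]$. For some $a>0$ to be chosen, let $\rho=n/a$ and $T=\rho/a$. The map $(x,t)\mapsto(x/a,at)$ preserves area and turns the rectangle into a square of side $\rho$. Add independent uniform points to the smaller sample until the sizes agree; the mean number added is at most $2\rho$. Conditioning on the sizes and applying \cite{AKT}, we see that for large $\rho$, every perfect matching of the two samples has mean length at least $c\rho^2\sqrt{\log\rho}$.

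We now build such a matching from the policy. Let $W$ be the supremum in the statement, and suppose that the items of each class are used in their order of arrival. Keep the matches performed by time $t_0+T$ between two items that arrived after $t_0$ and have classes in $S\setminus(L_1\cup L_p)$. In the square, each has horizontal length at most $4w/a$. Its vertical length is at most $a$ times the waiting time of the older item. So the vertical lengths have a sum of mean at most $aWT=\rho W$.

A Poisson point that is left over is of one of three kinds:
\begin{itemize}
\item it is fictitious;
\item it is a point of $L_1\cup L_p$, or is matched with such a point;
\item it is still waiting at time $t_0+T$, or is matched with an item of $S$ that was waiting at time $t_0$.
\end{itemize}
The mean number of these points is at most $8wT+2W$. We match them and the added points arbitrarily, at a cost of at most $2\rho$ each. Comparing with the lower bound and dividing by $\rho^2$, we obtain
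\begin{equation}\label{eq:akt}
c_2\sqrt{\log\rho}\le\frac wa+\frac W\rho+1
\end{equation}
for a universal $c_2>0$.

Let $\lambda=\log(\mu(S)/w)$ and choose $a=4w/(c_2\sqrt\lambda)$. Then $\rho\ge c_2\sqrt\lambda\,\mu(S)/(8w)$. If $\mu(S)/w$ is large enough, we have $\log\rho\ge\lambda$ and $c_2\sqrt\lambda\ge4$. Now \eqref{eq:akt} gives $W\ge c_2\rho\sqrt\lambda/2\ge c\lambda\,\mu(S)/w$. We never used that the policy is non-anticipating. \qed

\section{Proofs in the finite case}\label{sec:finite}

\subsection{Proof of Corollary \ref{cor:finite}}
Since $G$ is connected and not bipartite, each non-zero $f$ has an edge with $f_i+f_j\neq0$. This gives the lower bound on $\delta$. Taking for $f$ the indicator of a node shows that $\delta\le1/n$.

Change the unit of time so that $\mu(\maV)=n$. Then $\Lambda\le\nu(\maV)\le2n$, and $\Lambda(s)=0$ for $s<n\delta$. Summing a geometric series, we get $\Psi\le C(\log n)/(n\delta)$. Theorem \ref{thm:main}(ii) gives the upper bound.

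On the odd cycle with unit rates, $\alpha\equiv1/2$ and $\delta=1/n$. Removing one node leaves a strip of width $1$, to which Theorem \ref{thm:lower} applies. \qed

\subsection{Proof of Theorem \ref{thm:transitive}}
We have $\Psi\ge1$, because $\Lambda(1)\ge1$. The upper bound thus follows from Theorem \ref{thm:main}(i).

For the lower bound we need two results. Let $H$ be a finite connected vertex-transitive graph. Let $B$ be a connected set containing at most half of its nodes, and having $k$ neighbors outside $B$.
\begin{itemize}
\item We have $|B|\le2k\operatorname{diam}H$; see Babai and Szegedy \cite{BS}.
\item Suppose that $\operatorname{diam}H\ge31(k+1)^2$ and $|B|>2k^3+k^2$. Then there are positive integers $s,t$ with $st\le k/2$, and a partition of $H$ into cyclically ordered blocks of size $s$, such that neighbors lie in blocks at most $t$ apart (DeVos and Mohar \cite{DM}).
\end{itemize}
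Call $H$ a \emph{ring of width $k$} if it can be partitioned into cyclically ordered non-empty layers of at most $k$ nodes, with neighbors lying in equal or consecutive layers. In the situation of the second result, $H$ is a ring of width $k$: group between $t$ and $2t$ consecutive blocks into each layer.

Take for $H$ the bipartite double cover of $G$. Its nodes are the pairs $(i,\epsilon)\in\maV\times\{-1,1\}$, and $(i,\epsilon)$ is joined to $(j,-\epsilon)$ for $j\in\maE(i)$. It is connected and vertex-transitive. Let $k_*$ be the least $k$ for which $H$ is a ring of width $k$, and let $g$ be the length of a shortest odd cycle of $G$. It suffices to prove that
\begin{equation}\label{eq:twosided}
\Psi\le C_\Delta\Bigl(1+\frac{\log g}{k_*}\Bigr)
\quad\text{and}\quad
\opt(G,\mu)\ge c_\Delta\Bigl(1+\frac{\log g}{k_*}\Bigr).
\end{equation}

\emph{The first inequality.} Let $f\in\{-1,0,1\}^{\maV}$ be non-zero, and let $k=\Delta\,\partial f\ge1$. The set $\{(i,f_i):f_i\ne0\}$ contains at most half of the nodes of $H$, and exactly $k$ edges leave it. So it has at most $k$ connected components. If $k<k_*$, the two results above bound the size of each component by $Ck^3$. Hence $\Lambda(s)=0$ for $\Delta s<1$, and $\Lambda(s)\le C(\Delta s)^4$ for $\Delta s<k_*$.

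Next, consider the image of a shortest odd cycle under a uniform automorphism of $G$. It contains a given edge with probability at most $g/|\maV|$. It meets $\supp f$ with probability at least $|\supp f|/|\maV|$, and in that case it contains an edge with $|f_i+f_j|\ge1$. Therefore $\Lambda(s)\le g\Delta s$ for all $s$. Using this estimate when $\Delta s\ge k_*$, and the previous ones otherwise, gives the first inequality in \eqref{eq:twosided}.

\emph{The second inequality.} With probability $(1-e^{-1})e^{-\Delta}$, class $i$ has an arrival during $(t,t+1]$ and its neighbors have none. On this event, $Q_i(t+1)+\sum_{j\in\maE(i)}Q_j(t)\ge1$. So $\opt(G,\mu)\ge c_\Delta$, and we may assume that $g\ge Ck_*^4$ for a large constant $C$.

Let $r=\lfloor g/(4k_*)\rfloor$, and take $2r+1$ consecutive layers of the ring. They contain fewer than $g$ nodes, so they do not exhaust $H$. In the graph that they induce, let $\tilde S$ be the component of a node of the middle layer. As $H$ is connected, $\tilde S$ reaches an extreme layer, so $r\le|\tilde S|<g$. A path joining $(i,1)$ to $(i,-1)$ has length at least $g$. Thus $\tilde S$ projects injectively onto a set $S\subset\maV$, which induces a bipartite graph because $|S|<g$. With the projected layers, $S$ is a strip of width $k_*$. Theorem \ref{thm:lower} gives
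\[
\opt(G,\mu)\ge\frac c{k_*}\log\frac r{k_*}\ge c\,\frac{\log g}{k_*}.
\]
This completes the proof. \qed

\medskip
Let us check the example of the torus. Suppose that $\partial f\le s<w/2$. Each of the $w$ odd rows that meets $\supp f$ contributes at least $1/2$ to $\partial f$. So there are at most $2s<w$ such rows. Each column meeting $\supp f$ then contains a zero of $f$, and also contributes at least $1/2$. Hence $\Lambda(s)\le4s^2$ for $s<w/2$. Moreover $\Lambda\le nw$, and a checkerboard on $n-1$ columns shows that $\Lambda(w)\ge n$. Therefore $\Psi$ is of order $1+(\log n)/w$.

\section{Proofs in the infinite case}\label{sec:infinite}

In this section, constants may depend on the graph, the rates, the weights and the policy.

\subsection{Proof of Theorem \ref{thm:iso}}
Each edge leaving $\supp f$ contributes its weight to $\partial f$. Thus $\Lambda(s)=0$ for $s<\inf\alpha$, and $\log(1+\Lambda(s))\le C(1+s^{1/a})$ for all $s$. If $a>1$, then $\Psi<\infty$ and Theorem \ref{thm:main}(i) applies.

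Let $a<1$, and take $\alpha\equiv1$ on the subgraph of $\Z^2$ induced by
\[
\{(x,y):x\ge0,\ 0\le y\le(\log(x+3))^a\}.
\]
Suppose that $k$ edges leave a finite set $S$. Then $S$ meets at most $k$ rows, and at most $k$ columns meet $S$ without being contained in it. A column contained in $S$ has at most $k$ nodes, so there are at most $\exp(k^{1/a})$ such columns. Hence $|S|\le k(k+\exp(k^{1/a}))$, which gives the required isoperimetric inequality.

On the other hand, the first $n$ columns form a strip of width $C(\log n)^a$. By Theorem \ref{thm:lower}, $\opt(G,\mu^\alpha)\ge c(\log n)^{1-a}$ for all large $n$. \qed

\subsection{Proof of Theorem \ref{thm:periodic}}
The implication $(ii)\implies(i)$ follows from Theorem \ref{thm:main}(i).

\subsection*{$(iii)\implies(ii)$}
Up to translation, $G_\alpha$ has finitely many components. Let $f\in\{-1,0,1\}^{\maV}$ be non-zero and finitely supported in one of them.

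If this component is not bipartite, each of its nodes $i$ lies on an odd closed walk of bounded length. The alternating sum of the quantities $f_j+f_k$ along this walk equals $2f_i$. Summing over $i$ gives $|\supp f|\le C\,\partial f$.

If the component is bipartite, it is roughly isometric to $\Z^r$ for some $r\ge2$. It inherits the isoperimetric inequality of $\Z^r$ (see \cite[Section 4]{Woe}), so $|\supp f|\le C(\partial f)^2$.

In both cases $\partial f\ge c$, so the quadratic bound holds in both. Summing over the components, we get $\Lambda(s)\le Cs^2$ for all $s$. Since $\Lambda$ is integer-valued, it vanishes near $0$, and $\Psi(\alpha)<\infty$.

\subsection*{$(i)\implies(iii)$}
Since $\mu$ is bounded, there is a policy with $\E Q_i(t)\le C$ for all $i$ and $t$. Let $m(t)$ be the average of the translates of $\E M(t)$ under an invariant mean on $\Z^d$. This vector is periodic and non-negative, and
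\[
\sup_i|(Am(t))_i-t\mu(i)|\le C .
\]
Let $\mathcal P$ be the finite-dimensional polytope of periodic non-negative solutions of $A\alpha=\mu$. It contains the limit points of $m(t)/t$, so it is not empty. Choose $\alpha\in\mathcal P$ whose support contains that of every element of $\mathcal P$.

Hoffman's bound \cite{Hof} states that, for a fixed finite matrix $A$, the distance from a vector $x\ge0$ to a non-empty set $\{x'\ge0:Ax'=b\}$ is at most $C_A|Ax-b|$. So $m(t)$ stays within bounded distance of $t\mathcal P$. In particular, $m_e(t)\le C$ whenever $\alpha_e=0$.

Cancel all matches along the edges with $\alpha_e=0$. This gives a policy on $G_\alpha$, with queue lengths
\[
Q_i'=Q_i+\sum_{j:\,\alpha_{i,j}=0}M_{i,j}.
\]
The processes $M_e$ are non-decreasing. By the definition of $m$, for every finite set $S$ and every $T$ there is therefore a translate $S'$ of $S$ such that
\begin{equation}\label{eq:translate}
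\sup_{t\le T}\ \sum_{i\in S'}\E Q_i'(t)\le C|S|,
\end{equation}
where $C$ does not depend on $S$ or $T$.

Suppose that $G_\alpha$ has a bipartite component $S$ of rank $0$, that is, a finite one. The difference between the numbers of items waiting on the two sides of $S'$ equals the difference between their numbers of arrivals. Its mean absolute value at time $T$ tends to infinity with $T$, contradicting \eqref{eq:translate}.

Suppose that $G_\alpha$ has a bipartite component of rank $1$. This component is the disjoint union of the sets $\tau^kR$, $k\in\Z$, where $R$ is finite and $\tau$ generates its stabilizer. Its edges change $k$ by a bounded amount. Grouping these sets into layers gives strips of $G_\alpha$ of fixed width and arbitrarily large size. Theorem \ref{thm:lower} then contradicts \eqref{eq:translate}. Hence $\alpha$ satisfies (iii). \qed

\section{About First Come, First Matched}\label{sec:fcfm}

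We end by showing that a policy with a maximal stability region can be far from optimal.

\begin{proposition}
On the odd cycle of length $n$ with unit rates, the stationary mean queue length of each class under \textsc{fcfm} is asymptotic to $\sqrt{n/(2\pi)}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
By the product form of \cite{MBM}, the stationary probability that the waiting items have classes $w_1,\dots,w_k$, oldest first, is proportional to
\[
\prod_{l=1}^k\frac1{|\maE(\{w_1,\dots,w_l\})|}
=\int_{t_1>\dots>t_k>0}\exp\Bigl(-\sum_{j\in\maV}\max_{l:\,w_l\in\maE(j)}t_l\Bigr)\,dt_1\cdots dt_k ,
\]
provided that no two of these classes are neighbors. An empty maximum is $0$. Regard the integrand as a joint density, with $t_l$ a mark of the $l$-th item. Let $a_i$ be the largest mark in class $i$, or $0$ if the class is empty.

Summing over the other items of class $i$ gives a factor $e^{a_i}$, and their number is conditionally Poisson with mean $a_i$. So, with respect to $\bigotimes_i(\delta_0+da_i)$, the vector $a$ has density proportional to
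\[
\exp\Bigl(\sum_ia_i-\sum_j\max_{i\in\maE(j)}a_i\Bigr)
\]
on the vectors whose support is an independent set or is empty.

Now let $y$ have density proportional to $e^{-\sum_iy_i}$ on $\{y:y_i+y_j\ge0\text{ for all edges}\}$. Integrating out its positive coordinates shows that its negative part $y^-$ has the same law as $a$. On the odd cycle, the $n$ sums $y_i+y_j$ are linear coordinates, and they are independent exponential variables of mean $2$. Each $y_i$ is half of an alternating sum of them, so it has mean $1$ and variance $n$. By the central limit theorem and uniform integrability,
\[
\E Q_i=\E y_i^-+\mathbb P(y_i<0)\sim\sqrt{n/(2\pi)}.\qedhere
\]
\end{proof}

\end{document}
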